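# Minimax Inference for Attention Regions: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention region of a Vision Transformer is chosen from the same noisy image on which it is tested. We determine what this selection costs. Suppose that adding noise of level $\rho$ to an $n$-pixel image moves each pixel into or out of the region with probabilities that sum to at most $\Gamma\rho$. For $\Gamma\le n$, the minimax half-width of a confidence interval for the selected contrast is of order $\sqrt n+\Gamma^{2/3}$, with no logarithmic factor. A fixed region requires order $\sqrt n$. Selection is asymptotically free when $\Gamma=o(n^{3/4})$, and it costs a factor $n^{1/6}$ when $\Gamma=n$.

The upper bound comes from a procedure that uses $O(\log n)$ forward passes and leaves the region unchanged. It is valid in finite samples for every measurable attention map, and it adapts to $\Gamma$ up to a factor $\sqrt{\log n}$. The lower bound holds even for procedures that know the map completely. In contrast, every test that is valid conditionally on the region can require an effect of order $\Gamma$.

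## 1 Introduction

Attention maps of Vision Transformers (ViTs) are often read as evidence that part of an image differs from the rest. Shiraishi et al. (2024) turned this reading into a hypothesis test. They threshold the map, compare the mean intensities inside and outside the resulting region, and remove the selection bias by conditioning on the region.

Their work leaves two questions. The first is whether one can test the regions of an arbitrary architecture with a guarantee. Their grid search needs local Lipschitz constants, which are estimated heuristically, and they note that the heuristics might fail for other Transformers. The second is how precise such inference can be. A network can select any of $2^n$ regions, and it is not clear which of its properties determines the loss of precision.

We answer both questions for unconditional error control. The relevant property is the number of pixels that change status when noise is added. Let $K$ be the number such that about $K$ pixels change under noise of level $K^{-1/2}$. Selection adds order $K$ to the optimal half-width, for every $K\le n^{2/3}$. If $\Gamma\rho$ pixels change at level $\rho$, then $K=\Gamma^{2/3}$.

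Conditional selective inference (Lee et al., 2016; Fithian et al., 2014) is the usual approach for selections made by networks (Duy et al., 2022; Miwa et al., 2023; Hashimoto et al., 2026). Its intervals can be very long (Kivaranovic and Leeb, 2021). Its black-box versions rely on reruns that reproduce the selection (Liu et al., 2022; Gunsilius et al., 2026; Zhang et al., 2026), which can be rare for a large region. Unconditional methods protect against all selections (Berk et al., 2013), all plausible ones (Zrnic and Fithian, 2024), or all rectangles (Bontemps et al., 2025). Others bound the information used by the selection (Zrnic and Jordan, 2023; Banerjee, 2026). Data fission handles any rule, but it tests the region selected from a noisier image (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). None of these works gives a minimax rate in terms of pixelwise stability.

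A simple case shows the size of the gain. Let a quarter of the pixels be thresholded individually, and let another quarter be always selected and brighter by $\delta$. No conditionally valid test detects $\delta=o(1)$, however high the resolution. Our test detects every $\delta\gg n^{-1/3}\sqrt{\log n}$.

We make three contributions. The first is the minimax law (§2). The second is a test that applies data fission at many noise levels and needs no information about the architecture (§3). The third is a pair of lower bounds, one for all procedures and one for conditional tests (§4). Proofs are in the appendices.

## 2 Statistical Test for Attention Regions

**Notations.** We observe an image
$$X=\mu+Z,\qquad Z\sim\mathcal N(0,\Sigma),$$
where $n\ge8$ and $\mu\in\mathbb R^n$ is arbitrary. The positive definite matrix $\Sigma$ is known and scaled so that $\|\Sigma\|_{\rm op}\le1$. An attention map $\mathcal A:\mathbb R^n\to[0,1]^n$ and a threshold $\tau$ define the region $\mathcal M(x)=\{i:\mathcal A_i(x)>\tau\}$. More generally, a *rule* is any fixed measurable map $\mathcal M$ from $\mathbb R^n$ to the subsets of $[n]$.

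We write $\|u\|_\Sigma^2=u^\top\Sigma u$ and $L=\log n$, and $z_\gamma$ is the upper $\gamma$-quantile of $\mathcal N(0,1)$. Positive constants $c,C$ may change from line to line. They are absolute unless they carry a subscript indicating dependence.

**Statistical Inference.** Let $P=I_n-\mathbf 1\mathbf 1^\top/n$ and $v(x)=P\mathbf 1_{\mathcal M(x)}$. Our target is $\theta=v(X)^\top\mu$. If $M=\mathcal M(X)$ is neither empty nor full, then
$$\theta=\frac{|M||M^c|}{n}\Big(\frac1{|M|}\sum_{i\in M}\mu_i-\frac1{|M^c|}\sum_{i\notin M}\mu_i\Big).$$
Thus $\mathrm H_0:\theta=0$ is the hypothesis of Shiraishi et al. We have
$$\|v(x)\|_\Sigma\le\sqrt n/2,\qquad \|v(x)-v(y)\|_\Sigma^2\le|\mathcal M(x)\triangle\mathcal M(y)|.\tag{1}$$

An interval $I$ is *valid* if $\mathbb P_\mu(\theta\in I)\ge1-\alpha$ for every $\mu$. This is the unconditional guarantee of Berk et al. (2013). Rejecting when $0\notin I$ then rejects a true hypothesis with probability at most $\alpha$.

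**Flip Profile.** Let $W\sim\mathcal N(0,\Sigma)$ be independent of $X$. The *flip profile* of a rule is
$$H_{\mathcal M}(\rho)=\sum_{i=1}^n\ \sup_{\mu}\ \mathbb P_\mu\big(i\in\mathcal M(X)\triangle\mathcal M(X+\rho W)\big),\qquad\rho>0 .$$
For example, a pixel selected by a half-space contributes at most $\rho/\pi$. The bound $H_{\mathcal M}(\rho)\le n\rho$ therefore allows every pixel to be this sensitive.

Call $h:(0,\infty)\to(0,\infty)$ a *modulus* if $h$ is nondecreasing and $h(\rho)/\rho$ is nonincreasing. A modulus is continuous, so there is a unique $K>0$ with
$$h(K^{-1/2})=K .$$
We call $K$ the *index* of $h$. The two monotonicity conditions give
$$K\min(1,\rho\sqrt K)\le h(\rho)\le K\max(1,\rho\sqrt K).\tag{2}$$
For $0\le a\le1$, the modulus $\Gamma\rho^a$ has index $\Gamma^{2/(2+a)}$.

**Minimax Half-Width.** For $\Sigma=I_n$, define
$$R_\alpha(n,h)=\sup_{\mathcal M:\,H_{\mathcal M}\le h}\ \inf\Big\{w:\ \text{some }\hat\theta\text{ satisfies }\sup_\mu\mathbb P_\mu(|\hat\theta-\theta|>w)\le\alpha\Big\}.$$
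The estimator $\hat\theta$ may be randomized and may depend on $\mathcal M$ in any way.

**Theorem 1.** *Fix $\alpha\in(0,1)$. For every $n\ge8$ and every modulus $h$ with index $K\le n^{2/3}$,*
$$c_\alpha(\sqrt n+K)\le R_\alpha(n,h)\le C_\alpha(\sqrt n+K).$$
*If $n\to\infty$ and $K=o(\sqrt n)$, then $R_\alpha(n,h)=(1+o(1))\,z_{\alpha/2}\sqrt n/2$.*

The last expression is the classical half-width for a fixed region covering half of the image. For $h(\rho)=\Gamma\rho$ with $\Gamma\le n$, the theorem reads
$$R_\alpha\asymp\sqrt n+\Gamma^{2/3}.$$
The ratio to the classical half-width tends to one if $\Gamma\ll n^{3/4}$, and to infinity if $\Gamma\gg n^{3/4}$.

## 3 Computing Valid $p$-values

**Decomposition of the Contrast.** Data fission uses the independence of $X+\rho W$ and $X-W/\rho$. A contrast $u$ chosen from the first image can be estimated from the second with standard error $\sqrt{1+\rho^{-2}}\,\|u\|_\Sigma$. A small $\rho$ nearly preserves the region, but it makes this error large.

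We therefore remove the added noise in stages and estimate only the *change* of the contrast at each stage. Large noise factors then multiply short vectors. The last change involves few pixels, and we cover it by a union bound. The telescoping is borrowed from multilevel Monte Carlo (Giles, 2008). The same coupling of noise levels is used in differential privacy (Whitehouse et al., 2022).

**Multilevel Fission.** Set
$$J=\lceil\log_2(nL)\rceil,\quad \rho_j=2^{-j}L,\quad \sigma_j=\sqrt{1+\rho_j^{-2}},\quad \alpha_0=\Big(1-\frac1L\Big)\alpha,\quad \beta=\frac{\alpha}{L(J+1)} .$$

> **Procedure 1: Inference by Multilevel Fission**
>
> 1. Draw $B_J\sim\mathcal N(0,\rho_J^2\Sigma)$. For $j=J,\dots,1$, obtain $B_{j-1}$ by adding to $B_j$ an independent $\mathcal N(0,(\rho_{j-1}^2-\rho_j^2)\Sigma)$ vector.
> 2. Put $Y_j=X+B_j$ and $U_j=X-B_j/\rho_j^2$. Evaluate $\mathcal M$ at $X,Y_0,\dots,Y_J$.
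> 3. Put $\Delta_0=v(Y_0)$ and $\Delta_j=v(Y_j)-v(Y_{j-1})$ for $j\ge1$. Put $r_k=v(X)-v(Y_k)$ and $N_k=|\mathcal M(X)\triangle\mathcal M(Y_k)|$.
> 4. For $k=0,\dots,J$, compute
> $$\hat\theta_k=\sum_{j=0}^k\Delta_j^\top U_j+r_k^\top X,$$
> $$w_k=z_{\alpha_0/2}\,\sigma_0\|\Delta_0\|_\Sigma+z_{\beta/2}\sum_{j=1}^k\sigma_j\|\Delta_j\|_\Sigma+\|r_k\|_\Sigma\sqrt{2N_k\log(4n/\beta)} .$$
> 5. Return $I_\alpha=\bigcap_k[\hat\theta_k-w_k,\hat\theta_k+w_k]$ and $p=\inf\{\alpha\in(0,1):0\notin I_\alpha\}$, with $\inf\emptyset=1$.

The procedure uses $J+2$ forward passes and no derivatives. Its output is randomized, but its target is the contrast for the original region $\mathcal M(X)$.

**Theorem 2.** *For every rule, every $\mu$ and every $\alpha\in(0,1)$,*
$$\mathbb P_\mu(\theta\in I_\alpha)\ge1-\alpha,\qquad \mathbb P_\mu(p\le\alpha\text{ and }\theta=0)\le\alpha .$$

The proof is in Appendix A.1. The stability of the network affects only the length $|I_\alpha|$, and only its stability at the true mean matters.

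**Theorem 3.** *Let $1\le K\le n$, and suppose that at the true $\mu$*
$$\mathbb E_\mu|\mathcal M(X)\triangle\mathcal M(X+\rho W)|\le K^{3/2}\rho\qquad\text{for all }\rho\ge K^{-1/2}.\tag{3}$$
*Then Procedure 1, which does not use $K$, satisfies*
$$\tfrac12\,\mathbb E_\mu|I_\alpha|\le\Big(1+\frac{C_\alpha}{L}\Big)z_{\alpha/2}\,\mathbb E_\mu\|v(X)\|_\Sigma+C_\alpha\big(K\sqrt L+L\big).$$

The proof is in Appendix A.2. By (2), condition (3) holds whenever $H_{\mathcal M}$ is bounded by a modulus of index at most $K$. The first term is asymptotically the half-width of the naive interval that ignores selection.

The exponent $2/3$ comes from balancing two costs. If $\Gamma\rho$ pixels flip at level $\rho$, fission at that level costs $\sqrt{\Gamma\rho}/\rho$, while stopping there costs about $\Gamma\rho$. The two agree at $\rho=\Gamma^{-1/3}$.

**Smooth Attention Maps.** Write $\mathcal M_\tau$ for the rule with threshold $\tau$. Then
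$$\int_0^1|\mathcal M_\tau(x)\triangle\mathcal M_\tau(y)|\,d\tau=\|\mathcal A(x)-\mathcal A(y)\|_1 .$$
Suppose that $\Sigma=I_n$ and each score is $C^2$, with gradient norm at most $\Lambda$ and absolute Laplacian at most $\Lambda^2$. Itô's formula gives
$$\mathbb E|\mathcal A_i(x+\rho W)-\mathcal A_i(x)|\le\min(1,\Lambda\rho+\Lambda^2\rho^2/2)\le2\Lambda\rho .$$
The proof of Theorem 3 uses only first moments of the $N_j$. For fixed $\Lambda$, the expected length averaged over $\tau\in(0,1)$ is therefore $O(n^{2/3}\sqrt{\log n})$. The Bonferroni interval over all $2^n$ regions has length of order $n$ when the region is balanced.

## 4 Lower Bounds and Comparison

Throughout this section, $\Sigma=I_n$.

**Lower Bound for All Procedures.** The final union bound in Procedure 1 may look wasteful. The next theorem shows that its cost $K$ is unavoidable, even for intervals of variable length.

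**Theorem 4.** *For each $\gamma\in(0,1)$ there are $c_\gamma,K_\gamma>0$ with the following property. If $K_\gamma\le K\le n^{2/3}$, there is a rule with $n/4\le|\mathcal M(x)|\le3n/4$ for all $x$ and*
$$H_{\mathcal M}(\rho)\le K\min(1,\rho\sqrt K)\qquad\text{for all }\rho>0,$$
*such that every possibly randomized interval $I=I(X)$ satisfies*
$$\inf_\mu\ \mathbb P_\mu(\theta\in I,\ |I|\le c_\gamma K)\le\gamma .$$

The proof, in Appendix A.3, combines about $\sqrt K$ independent blocks of about $K$ pixels each. The blocks come from the following lemma.

**Lemma 1.** *There are absolute constants $d_0$, $c_0>0$ and $C_0\ge4$ with the following property. For each $d\ge d_0$, there are a measurable map $g:\mathbb R^d\to\{0,1\}^d$ and a prior $\Pi$ on $\mathbb R^d$ such that, for $X\sim\mathcal N(\mu,I_d)$:*

*(a) For all $\mu$, $i$ and $\rho$,*
$$\mathbb P_\mu\big(g_i(X)\ne g_i(X+\rho W)\big)\le C_0\min(\rho,d^{-1/2}).$$

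*(b) If $\mu\sim\Pi$, the law of $(\mu,X)$ is a mixture in which one component, of weight $\kappa\ge c_0/\sqrt d$, is the law of $(\mu^{(\omega)},x)$. Here $(x,\mu^{(0)},\mu^{(1)})$ is a random triple, $\omega\in\{0,1\}$ is an independent fair coin, and*
$$(g(x)-t\mathbf 1)^\top(\mu^{(1)}-\mu^{(0)})\ge d/5\qquad\text{for all }t\in[0,1].$$

The proof is in Appendix B. The prior mixes a uniform distribution with a random code at the critical density of Poltyrev (1994). On a thin shell around each codeword, the data cannot distinguish the codeword from the uniform component.

The probability $d^{-1/2}$ of such ambiguity reflects the dispersion of the Gaussian channel (Polyanskiy et al., 2010). Gao and Jiao (2026) use a related mixture to obtain large posterior covariances. Our argument also needs a rule that exploits the ambiguity and satisfies the flip bound (a) uniformly in $\mu$.

**Comparison with Conditional Tests.** A test $\chi(X)\in[0,1]$ is *conditionally valid* if
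$$\mathbb E_\mu[\chi\mid\mathcal M(X)=M]\le\alpha$$
whenever $(P\mathbf 1_M)^\top\mu=0$ and the conditioning event has positive probability. The exact selective $p$-value of Shiraishi et al. defines such a test.

Let $4$ divide $n$, let $1\le m\le n/4$, and fix a set $F$ of $n/4$ pixels disjoint from $[m]$. Consider
$$\mathcal M(x)=F\cup\{i\le m:x_i>0\},\qquad\mu=\delta\mathbf 1_F,\quad\delta>0.\tag{4}$$
Here $H_{\mathcal M}(\rho)\le m\rho$ and $\delta n/8\le\theta\le\delta n/4$.

**Theorem 5.** *In the setting (4), every conditionally valid test has power at most*
$$\alpha+\sqrt{(2+\delta n/2)/m}.$$
*The power of Procedure 1 tends to one whenever $\delta n/(\sqrt n+m^{2/3}\sqrt{\log n})\to\infty$.*

The proof is in Appendix A.5. Take, for example, $m\approx n^{0.7}$. The naive test then has type I error tending to one, because $v(X)^\top X=m/\sqrt{2\pi}+O_{\mathbb P}(\sqrt n)$ when $\mu=0$. Conditional tests need an effect of order $n^{0.7}$. Procedure 1 is valid, and by Theorem 3 its expected length is asymptotically no greater than that of the naive interval.

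**Discussion.** Unconditional validity is weaker than conditional validity. Theorem 5 shows that the stronger requirement can have a polynomial cost that no better algorithm removes.

Our lower bound concerns the worst rule with a given profile. Its pixel selection sets $O_i$ are open, so it is obtained by thresholding the 1-Lipschitz scores $\tau+\min\{1-\tau,\operatorname{dist}(x,O_i^c)\}$. However, it uses a very large codebook, and a particular trained ViT may admit shorter intervals. We do not determine the rate for $K>n^{2/3}$, or whether the factor $\sqrt{\log n}$ in Theorem 3 is necessary.

## 5 Conclusion

For $K\le n^{2/3}$, the worst-case cost of selecting an attention region is the number $K$ of pixels that flip under noise of level $K^{-1/2}$. A logarithmic number of forward passes gives finite-sample inference for any architecture and nearly attains this cost. Unknown covariance and non-Gaussian noise remain to be studied.

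## Appendix A: Proofs

### A.1 Proof of Theorem 2

Since $v(X)=\sum_{j\le k}\Delta_j+r_k$, we have
$$\hat\theta_k-\theta=\sum_{j=0}^kT_j+r_k^\top Z,\qquad T_j=\Delta_j^\top(U_j-\mu).\tag{5}$$

For $l\le j$ we have $\operatorname{Cov}(B_j,B_l)=\rho_j^2\Sigma$, and hence $\operatorname{Cov}(U_j,Y_l)=0$. Thus $U_j\sim\mathcal N(\mu,\sigma_j^2\Sigma)$ is independent of $(Y_0,\dots,Y_j)$, which determines $\Delta_j$. It follows that
$$T_j\mid Y_0,\dots,Y_j\ \sim\ \mathcal N(0,\sigma_j^2\|\Delta_j\|_\Sigma^2).\tag{6}$$
Outside an event of probability at most $\alpha_0+J\beta$, each $|T_j|$ is therefore bounded by its term in $w_J$.

Next let $u\in\{0,\pm1\}^n$ have $N\ge1$ nonzero entries. The Gaussian tail bound gives
$$\mathbb P\Big((Pu)^\top Z>\|Pu\|_\Sigma\sqrt{2N\log(4n/\beta)}\Big)\le\Big(\frac{\beta}{4n}\Big)^N .$$
There are at most $(2n)^N$ such vectors, and they are closed under negation. So the two-sided bound holds for all $u$ simultaneously, outside an event of probability at most $\sum_{N\ge1}(\beta/2)^N\le\beta$. Each $r_k$ is either zero or of the form $Pu$ with $N=N_k$.

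Since $\alpha_0+(J+1)\beta=\alpha$, with probability at least $1-\alpha$ we have $|\hat\theta_k-\theta|\le w_k$ for all $k$. This proves coverage.

The intervals $I_\alpha$ shrink as $\alpha$ grows. Hence $p\le\alpha$ and $\theta=0$ imply $\theta\notin I_{\alpha'}$ for every $\alpha'\in(\alpha,1)$. Letting $\alpha'\downarrow\alpha$ proves the second claim. ∎

### A.2 Proof of Theorem 3

We have $\rho_0\ge2$ and $\rho_J\le1/n$, so we can fix $k$ with
$$K^{-1/2}\le\rho_k<2K^{-1/2}.\tag{7}$$
By (3), $\mathbb EN_j\le K^{3/2}\rho_j$ for $j\le k$. By (1), $\|\Delta_j\|_\Sigma^2\le N_j+N_{j-1}$ for $j\ge1$. Using Jensen's inequality and $\sigma_j\le1+1/\rho_j$, and summing geometric series, we obtain
$$\sum_{j=1}^k\sigma_j\,\mathbb E\|\Delta_j\|_\Sigma\le\sqrt3K^{3/4}\sum_{j=1}^k(\rho_j^{1/2}+\rho_j^{-1/2})\le C\big(K^{3/4}\sqrt L+K\big).\tag{8}$$
We now bound the three terms of $\mathbb Ew_k$.

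For the first term, $z_{\alpha_0/2}\sigma_0\le(1+C_\alpha/L)z_{\alpha/2}$, and
$$\mathbb E\|\Delta_0\|_\Sigma\le\mathbb E\|v(X)\|_\Sigma+\sqrt{\mathbb EN_0}\le\mathbb E\|v(X)\|_\Sigma+K\sqrt L .$$

For the second term, $z_{\beta/2}\le C_\alpha\sqrt{\log L}$. Young's inequality gives $K^{3/4}\sqrt{\log L}\le K+(\log L)^2$. By (8), this term is at most $C_\alpha(K\sqrt L+L)$.

The third term is at most $\mathbb EN_k\sqrt{2\log(4n/\beta)}\le C_\alpha K\sqrt L$, by (1) and (7).

Since $|I_\alpha|\le2w_k$, the theorem follows. ∎

### A.3 Proof of Theorem 4

Put
$$A=\lceil1/(c_0\gamma^2)\rceil,\qquad d=\lfloor K/(2AC_0)\rfloor,\qquad m=\lceil A\sqrt d\rceil\le2A\sqrt d .$$
Choose $K_\gamma$ large enough that $d\ge d_0$ and $d\ge K/(4AC_0)$. We have $md\le K^{3/2}/C_0\le n/4$.

Take $m$ disjoint blocks of $d$ pixels and apply $g$ to each block. Always select a further fixed set of $\lceil n/4\rceil$ pixels, and never select the rest. The bounds on $|\mathcal M(x)|$ hold. Lemma 1(a) gives
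$$H_{\mathcal M}(\rho)\le C_0md\min(\rho,d^{-1/2})\le2AC_0d\min(\rho\sqrt d,1)\le K\min(\rho\sqrt K,1).$$

Draw the block means independently from $\Pi$, and set the other means to zero. Generate each block through the mixture in Lemma 1(b). The number $B$ of blocks drawn from the distinguished component is $\operatorname{Bin}(m,\kappa)$.

Condition on all variables except the $B$ fair coins. This fixes $X$, $\mathcal M(X)$ and $I$. Applying Lemma 1(b) with $t=|\mathcal M(X)|/n$, we get
$$\theta=\theta_0+\sum_{j=1}^B\omega_jb_j,\qquad b_j\ge d/5,$$
where $\theta_0$ and the $b_j$ are fixed.

We now use the argument of Erdős (1945). If $|I|\le d/6$, the vectors $\omega$ for which $\theta\in I$ form an antichain in $\{0,1\}^B$. By Sperner's theorem, their probability is at most $2^{-B}\binom{B}{\lfloor B/2\rfloor}\le(B+1)^{-1/2}$. Since $\mathbb E(B+1)^{-1}\le1/((m+1)\kappa)$,
$$\mathbb P(\theta\in I,\ |I|\le d/6)\le(m\kappa)^{-1/2}\le(Ac_0)^{-1/2}\le\gamma .$$
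The left side is an average over $\mu$. The theorem follows with $c_\gamma=1/(24AC_0)$. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Replace $K$ by $\max(K,1)$, which does not affect the claimed upper bounds. By (2), $H_{\mathcal M}(\rho)\le K^{3/2}\rho$ for $\rho\ge K^{-1/2}$. We use the estimator $\hat\theta_k$ with $k$ from (7).

Let $D_i$ be the indicator of $i\in\mathcal M(X)\triangle\mathcal M(Y_k)$. Let $u_i$ be the $i$-th column of $P$, so that $\|u_i\|\le1$. Gaussian tilting gives
$$\mathbb E_\mu\big[D_ie^{\pm u_i^\top Z}\big]=e^{\|u_i\|^2/2}\,\mathbb P_{\mu\pm u_i}(D_i=1).$$
Since $|t|\le\cosh t$,
$$\mathbb E|r_k^\top Z|\le\sum_i\mathbb E\big[D_i|u_i^\top Z|\big]\le\sqrt e\,H_{\mathcal M}(\rho_k)\le2\sqrt e\,K .$$
Combining this with (5), (6), (8) and $K^{3/4}\sqrt L\le K+L^2$, we obtain
$$\mathbb E|\hat\theta_k-\theta-T_0|\le C(K+L^2).\tag{9}$$

For $0<\gamma<\alpha$, Markov's inequality together with (1) and (6) now gives
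$$R_\alpha(n,h)\le\sigma_0\,z_{(\alpha-\gamma)/2}\frac{\sqrt n}{2}+\frac{C(K+L^2)}{\gamma}.$$
Taking $\gamma=\alpha/2$ proves the upper bound. If $K=o(\sqrt n)$, letting $n\to\infty$ and then $\gamma\downarrow0$ gives $\limsup R_\alpha/\sqrt n\le z_{\alpha/2}/2$.

*Lower bound.* A constant rule with $\lfloor n/2\rfloor$ pixels has $H_{\mathcal M}=0$. Let $v$ be its contrast, and take the prior $\mu=\theta v/\|v\|^2$ with $\theta\sim\mathcal N(0,s^2)$. The posterior of $\theta$ is normal, and its standard deviation tends to $\|v\|$ as $s\to\infty$. Hence
$$R_\alpha(n,h)\ge z_{\alpha/2}\|v\|\ge z_{\alpha/2}\sqrt{n-1/n}\,/2 .$$
This completes the asymptotic statement.

Finally, apply Theorem 4 with $\gamma=(1-\alpha)/2$. By (2), its rule satisfies $H_{\mathcal M}\le h$. Thus $R_\alpha(n,h)\ge c_\gamma K/2$ when $K\ge K_\gamma$. When $K<K_\gamma$, the bound of order $\sqrt n$ suffices. ∎

### A.5 Proof of Theorem 5

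Put $b=\delta n/4$. Fix an attainable region $M$, and suppose that $t=|M\cap[m]|\ge1$. For $i\in M\cap[m]$, let $\mu^{i}$ be $\mu$ with its $i$-th coordinate replaced by $-b$. This vector sums to zero both on $M$ and on $M^c$, so it satisfies the null hypothesis for $M$.

Given $\mathcal M(X)=M$, the coordinates of $X$ are independent. The conditional likelihood ratio of $\mu^i$ to $\mu$ is
$$\ell_i=\frac{e^{-bX_i-b^2/2}}{2\Phi(-b)}\le2(1+b),$$
where $\Phi$ is the standard normal distribution function. Here we used $X_i>0$ and $\Phi(-b)\ge e^{-b^2/2}/(\sqrt{2\pi}(1+b))$.

Under the conditional law for $\mu$, the $\ell_i$ are independent with mean one. Their average $\bar\ell$ therefore has variance at most $2(1+b)/t$. Conditional validity gives $\mathbb E_\mu[\chi\bar\ell\mid M]\le\alpha$, so
$$\mathbb E_\mu[\chi\mid M]\le\alpha+\tfrac12\,\mathbb E_\mu\big[|1-\bar\ell|\mid M\big]\le\alpha+\sqrt{(1+b)/(t+1)} .$$
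The final bound is trivial for $t=0$. Since $t\sim\operatorname{Bin}(m,1/2)$, we have $\mathbb E(t+1)^{-1}\le2/m$. Averaging proves the first claim.

For the second claim, take $K=m^{2/3}$ and $k$ as in (7). Appendix A.2, together with (6) and (9), gives
$$\mathbb E\big[w_k+|\hat\theta_k-\theta|\big]\le C_\alpha(\sqrt n+K\sqrt L).$$
Since $\theta\ge\delta n/8$, Markov's inequality shows that $\hat\theta_k-w_k>0$ with probability tending to one. ∎

## Appendix B: Proof of Lemma 1

Throughout, $d$ is sufficiently large and $Z\sim\mathcal N(0,I_d)$.

### B.1 Gaussian Shells

Put $\lambda=(2\pi e)^{-d/2}$, so that the density of $Z$ is $\varphi(z)=\lambda e^{(d-\|z\|^2)/2}$. Define
$$S=\{z:d-2<\|z\|^2<d\},\qquad S^+=\{z:d-3\le\|z\|^2\le d+4\},$$
$$S^\circ=\Big\{z\in S:\ \sum_i\max(z_i,0)\ge d/3,\ \ |\mathbf 1^\top z|\le d/24\Big\},\qquad f(y)=\mathbb P(y+Z\in S^+).$$

The density $q_y$ of $\|y+Z\|^2$ is a mixture of central chi-squared densities with at least $d$ degrees of freedom. Hence $q_y\le C/\sqrt d$, and $e^{t/2}q_y(t)$ is nondecreasing in $t$. Comparing $q_y(t)$ with the average of $q_y$ over $[d,d+4]$ gives the second of the bounds
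$$f(y)\le C/\sqrt d,\qquad \sup_{d-2\le t\le d}q_y(t)\le Cf(y).\tag{10}$$

Stirling's formula gives $\mathbb P(Z\in S)\ge c/\sqrt d$. Since $\mathbb E\max(Z_i,0)=(2\pi)^{-1/2}>1/3$, Chebyshev's inequality gives $\mathbb P(Z\in S\setminus S^\circ)\le C/d$. On $S^+$ we have $e^{-2}\lambda\le\varphi\le e^{2}\lambda$. Therefore
$$c/\sqrt d\le\lambda\operatorname{vol}(S^\circ)\le\lambda\operatorname{vol}(S^+)\le C/\sqrt d.\tag{11}$$

For $0<s\le1/2$, Chernoff's bound gives
$$f(y)\le e^{s(d+4)}(1+2s)^{-d/2}e^{-s\|y\|^2/(1+2s)}\le e^{4s+ds^2-s\|y\|^2/2}.$$
Taking $s=1/64$, we get
$$f(y)\le b:=2e^{-d/4096}\qquad\text{if }\|y\|\ge\sqrt d/4.\tag{12}$$

### B.2 The Code

Let $Q=[0,d^3]^d$ and $Q^+=[-2d,d^3+2d]^d$. Put $V=\operatorname{vol}(Q)$ and $\nu=\lfloor\lambda V\rfloor$. Then $\operatorname{vol}(Q^+)\le2V$ and $\lambda V/2\le\nu\le e^{3d\log d}$.

**Lemma 2.** *There is a set $\mathcal C\subset Q$ of at most $\nu$ points with the following properties.*

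*(i) $\sum_{a\in\mathcal C}f(\mu-a)\le C/\sqrt d$ for every $\mu\in\mathbb R^d$.*

*(ii) Let $G$ be the set of $x$ such that $x-a\in S$ for exactly one $a=a(x)\in\mathcal C$, and $x-a(x)\in S^\circ$. Then $\operatorname{vol}(G)\ge cV/\sqrt d$.*

*Proof.* Draw $a_1,\dots,a_\nu$ independently and uniformly from $Q$. Let $\mathcal C$ consist of those points that have no other point within distance $\sqrt d/2$.

For (ii), call a pair $(j,z)\in[\nu]\times S^\circ$ *bad* if some other point lies within distance $\sqrt d/2$ of $a_j$ or belongs to $a_j+z-S$. The centered ball of radius $\sqrt d$ has volume at most $1/\lambda$, because $\varphi\ge\lambda$ on it. So each pair is bad with probability at most $2^{-d}+\lambda\operatorname{vol}(S)\le1/4$.

By Markov's inequality, with probability at least $1/2$ the remaining pairs have total volume at least $\nu\operatorname{vol}(S^\circ)/2$. On these pairs, $(j,z)\mapsto a_j+z$ is a volume-preserving injection into $G$. With (11), this gives (ii) with probability at least $1/2$.

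For (i), put $\Psi(\mu)=\sum_{j\le\nu}\min\{f(\mu-a_j),b\}$. At most one point of $\mathcal C$ lies at distance less than $\sqrt d/4$ from $\mu$. By (10) and (12),
$$\sum_{a\in\mathcal C}f(\mu-a)\le\Psi(\mu)+C/\sqrt d .$$

Put $\eta=\lambda\operatorname{vol}(S^+)$, which is of order $d^{-1/2}$ by (11). Since $\int f=\operatorname{vol}(S^+)$, we have $\mathbb E\Psi(\mu)\le\eta$. The summands of $\Psi(\mu)$ are independent and lie in $[0,b]$, so $\mathbb Ee^{\Psi(\mu)/b}\le e^{(e-1)\eta/b}$. Hence
$$\mathbb P(\Psi(\mu)\ge3\eta)\le e^{-\eta/b}.$$

The function $f$ is 1-Lipschitz, so $\Psi$ is $\nu$-Lipschitz. The cube $Q^+$ has a $1/(\nu d)$-net with $e^{O(d^2\log d)}$ points, while $\eta/b$ grows exponentially in $d$. By a union bound, with probability tending to one, $\Psi\le3\eta+1/d$ throughout $Q^+$.

If $\mu\notin Q^+$, then $\|\mu-a_j\|\ge2d$ for all $j$. In that case
$$\Psi(\mu)\le\nu\,\mathbb P(\|Z\|\ge\sqrt d+d)\le\nu e^{-d^2/2}\le1/d .$$
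Thus (i) and (ii) hold together with positive probability. ∎

### B.3 The Flip Bound

Fix $\mathcal C$ from Lemma 2, and let $g_i$ be the indicator of the open set
$$O_i=\bigcup_{a\in\mathcal C}\{x:\ x-a\in S,\ x_i>a_i\}.$$

Write $Y=X+\rho W$. Lemma 2(i) gives $\mathbb P_\mu(X\in O_i)\le C/\sqrt d$ for every $\mu$. Conditioning on $W$ gives the same bound for $Y$. This proves (a) when $\rho\ge d^{-1/2}$.

Now let $\rho<d^{-1/2}$. The flip probability equals
$$2\,\mathbb P(X\in O_i,\,Y\notin O_i)+\big[\mathbb P(Y\in O_i)-\mathbb P(X\in O_i)\big].\tag{13}$$
The Kullback–Leibler divergence of the law of $Y$ from that of $X$ is $\frac d2(\rho^2-\log(1+\rho^2))\le d\rho^4/4$. By Pinsker's inequality, the bracket is at most $\rho^2\sqrt d\le\rho$.

If $X\in O_i$ and $Y\notin O_i$, then for some $a\in\mathcal C$ the vector $\xi=X-a$ lies in $S$, and either $\xi+\rho W\notin S$ or $|\xi_i|\le\rho|W_i|$. Fix $a$, put $y=\mu-a$, and consider the two cases.

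*Leaving the shell.* For $\xi\in S$,
$$\big|\|\xi+\rho W\|^2-\|\xi\|^2\big|\le D:=2\rho\sqrt d\,\frac{|W^\top\xi|}{\|\xi\|}+\rho^2\|W\|^2 .$$
By rotation invariance, $D$ is independent of $\xi$, and $\mathbb ED\le3\rho\sqrt d$. Leaving the shell requires $\|\xi\|^2\in(d-2,d)$ to be within $D$ of an endpoint. By (10), this has probability at most $C\rho\sqrt d\,f(y)$.

*Changing sign.* We claim that for every $u>0$,
$$\mathbb P(\xi\in S,\ |\xi_i|\le u)\le Cuf(y).\tag{14}$$
For $u\ge1$ this follows from $S\subset S^+$. For $u<1$, the event implies
$$E=\Big\{d-3\le\sum_{l\ne i}\xi_l^2\le d\Big\},$$
which is independent of $\xi_i$. The standard normal density $\phi$ satisfies $\phi(t+s)+\phi(t-s)\ge2e^{-s^2/2}\phi(t)$. Integrating over $s\in[0,1]$ shows that the density of $\xi_i$ on $[-1,1]$ is at most $C\,\mathbb P(|\xi_i|\le2)$.

The left side of (14) is therefore at most $Cu\,\mathbb P(E,\,|\xi_i|\le2)$. The last event implies $\xi\in S^+$, which proves (14). Taking $u=\rho|W_i|$ and averaging bounds the second case by $C\rho f(y)$.

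Summing both cases over $a\in\mathcal C$ and applying Lemma 2(i), we obtain $\mathbb P(X\in O_i,Y\notin O_i)\le C\rho$. With (13), this proves (a).

### B.4 The Two Candidate Means

Let $\Pi=\frac12\operatorname{Unif}(\mathcal C)+\frac12\operatorname{Unif}(Q^+)$. For $x\in G$, put
$$T(x)=\{z:\ |g(x)^\top z|\le d/24,\ \ |\mathbf 1^\top z|\le d/24,\ \ \|z\|_\infty\le d\}.$$
Chebyshev's inequality gives $\mathbb P(Z\in T(x))\ge1/2$. Also, $x-T(x)\subset Q^+$.

Draw $x$ uniformly from $G$, and draw $z'$ from the standard Gaussian law conditioned on $T(x)$. Set
$$\mu^{(0)}=a(x),\qquad\mu^{(1)}=x-z' .$$

We compare this construction with the law of $(\mu,X)$ under $\Pi$. Since $\varphi\ge\lambda$ on $S$ and $|\mathcal C|\le\lambda V$, the contribution of the first half of $\Pi$ dominates the measure
$$\frac1{2V}\mathbf 1_G(x)\,dx\ \delta_{a(x)}(d\mu).$$
Since $\operatorname{vol}(Q^+)\le2V$ and $\mathbb P(Z\in T(x))\ge1/2$, the contribution of the second half dominates
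$$\frac1{8V}\mathbf 1_G(x)\,dx\ \mathbb P(\mu^{(1)}\in d\mu\mid x).$$
The law of $(\mu,X)$ therefore dominates $\kappa$ times the law of $(\mu^{(\omega)},x)$, where $\kappa=\operatorname{vol}(G)/(4V)\ge c_0/\sqrt d$. This is the required mixture representation.

Finally, put $z=x-a(x)\in S^\circ$. Since $x$ lies in only one shell, $g_i(x)=\mathbf 1\{z_i>0\}$, and so $g(x)^\top z\ge d/3$. For $t\in[0,1]$,
$$(g(x)-t\mathbf 1)^\top(\mu^{(1)}-\mu^{(0)})=(g(x)-t\mathbf 1)^\top(z-z')\ge\frac d3-\frac{3d}{24}>\frac d5 .$$
This proves (b). ∎
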